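# The iterates of MINRES and GMRES for regularized singular Stokes problems and their accuracy at termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of block preconditioned MINRES and GMRES are studied for the lowest-order weak Galerkin Stokes system with a rank-one regularization, such as pressure pinning. Both methods run in exact arithmetic, without restart, from a mean-zero initial pressure, and minimize the residual in the norm of the block diagonal preconditioner. When the regularized system is nearly singular, every iterate is shown to be the mean-zero solution plus a multiple of one fixed source flow, up to a pressure constant and an estimated remainder. The multiple is an explicit function of the current residual norm. Two consequences are derived. For smooth solutions, second-order boundary data, a zero initial guess, and a suitable tolerance of order $h^2$, the returned iterate is first-order accurate uniformly over all nonnegative regularization vectors. The exact solution of the pinned system, in contrast, can have order $1/2$ in three dimensions. On the other hand, for a fluid at rest, pinning can turn a tolerance $\varepsilon\asymp h^2$ into a velocity error of size $\sqrt\varepsilon/\mu$ in the energy norm, although the scheme is pressure robust.

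**Keywords:** Stokes flow, Regularization, Pressure pinning, MINRES and GMRES, Stopping criterion, Weak Galerkin.

**Mathematics Subject Classification (2020):** 65F10, 65F08, 65N30, 76D07

## 1 Introduction

We study what a Krylov solver returns when it is applied to a regularized singular Stokes system. On a bounded, connected Lipschitz polygon or polyhedron $\Omega\subset\mathbb R^d$ $(d=2,3)$, the flow problem is

$$
-\mu\Delta\mathbf u+\nabla p=\mathbf f,\quad \nabla\cdot\mathbf u=0\quad\text{in }\Omega,\qquad \mathbf u=\mathbf g\quad\text{on }\partial\Omega, \tag{1.1}
$$

where $\mathbf u$ and $p$ are the velocity and pressure, $\mu>0$ is the viscosity, $\mathbf f$ is the body force, and $\mathbf g$ has zero net flux. The pressure is determined only up to a constant.

Discretizations of (1.1) are commonly solved by the minimal residual method (MINRES) or the generalized minimal residual method (GMRES) with block preconditioners [1, 9]. The free constant can be removed by pinning the pressure at one location [12] or by enforcing a zero mean [10]; see [2] for the related Neumann problem. A further difficulty is that the discrete boundary datum generally has a small net flux $\alpha_h$, which makes the singular system inconsistent [7, 13].

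Huang and Wang [14] unified pinning and mean-zero enforcement for the lowest-order weak Galerkin (WG) method. They add $-(\rho/\mu)\mathbf w\mathbf w^T$ to the zero block, where $\mathbf w$ is a unit vector whose component along the constants is $\gamma\neq0$. They bound the error of the exact solution of this system, with a term $|\alpha_h|/|\gamma|$, and they bound the residuals of MINRES and GMRES.

For small $\gamma$ these two results do not determine the quality of the computed solution. Pinning on a mesh of size $h$ has $\gamma\asymp h^{d/2}$, and a residual of size $\varepsilon$ then only guarantees an algebraic error $\mathcal O(\varepsilon h^{-d/2})$, even modulo constant pressures.

In this work we ask which flow the $k$-th iterate represents. Let $\mathbf u_h^*$ be the velocity given by mean-zero enforcement, and let $\boldsymbol\phi$ be the discrete flow driven by a unit source distributed according to $\mathbf w$ and a uniform sink. We shall show that if $|\gamma|$ is small, then

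$$
\mathbf u_k\approx\mathbf u_h^*+s_k\boldsymbol\phi,\qquad s_k=\chi_ks_\rho+(1-\chi_k)\alpha_h,\qquad \chi_k=\min\Big\{1,\frac{\|\mathbf r_k\|_{\mathcal P}^2}{\tau^2}\Big\}. \tag{1.2}
$$

Here $\|\mathbf r_k\|_{\mathcal P}$ is the norm of the preconditioned residual, and $s_\rho$ and $\tau$ are explicit numbers. The remainder is estimated in Proposition 4.1. Thus the iterate contains a spurious source, whose strength stays at a pressure-dependent value $s_\rho$ until the residual reaches $\tau$ and then moves to $\alpha_h$.

We deduce a bound for the returned iterate that holds for every $\mathbf w$ when the tolerance is at least $2\mu|\alpha_h||\Omega|^{-1/2}$ (Proposition 5.1). For smooth solutions, second-order boundary data, a zero initial guess, and such a tolerance of size $\mathcal O(h^2)$, it gives first-order accuracy uniformly over all nonnegative $\mathbf w$ (Proposition 5.2). The factor $1/|\gamma|$ in [14] therefore disappears for the returned iterate, although it cannot be removed for the exact solution.

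Throughout, arithmetic is exact, there is no restart, and the initial pressure has mean zero. Residuals are measured in the inner product of the block diagonal preconditioner, and pressure errors are taken modulo constants.

Several earlier works are close to ours. Splitting the solution of a nearly singular system into a deflated part and a multiple of a near-null vector is classical; see Chan [4]. Brown and Walker [3] and Eldén and Simoncini [8] analyzed GMRES for singular and nearly singular matrices, and the idea that it first solves the well-conditioned part appears in [8]. The stagnation caused by small eigenvalues, and the acceleration that follows it, are studied in [6, 15, 16]; see [5] for residual plateaus in general. The benefit of early stopping is familiar for ill-posed problems [11]. To our knowledge, the weight $\chi_k$ in (1.2), valid at every step and also for nonnormal matrices, is new, as are its consequences for Stokes flow.

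Section 2 recalls the scheme and computes its exact solution. Section 3 treats the preconditioned matrices, and Section 4 establishes (1.2). The returned iterate is analyzed in Section 5. Two examples are worked out in Section 6, and Section 7 contains the conclusions.

## 2 Weak Galerkin discretization and its regularization

In this section we recall the scheme of [14] and describe how its exact solution depends on $\mathbf w$.

### 2.1 The regularized scheme

Let $\mathcal T_h=\{K_1,\dots,K_N\}$ be a quasi-uniform simplicial mesh and $W_h$ the space of piecewise constants. The space $\mathbf V_h$ consists of the pairs $\mathbf v=\{\mathbf v^\circ,\mathbf v^\partial\}$ that are constant on each element and each facet, respectively. Its subspace $\mathbf V_h^0$ has $\mathbf v^\partial=0$ on $\partial\Omega$.

On each element $K$, the weak gradient of a component $v$ lies in the Raviart–Thomas space $RT_0(K)$, and the weak divergence is constant. They are defined by

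$$
(\nabla_wv,\mathbf y)_K=(v^\partial,\mathbf y\cdot\mathbf n)_{\partial K}-(v^\circ,\nabla\cdot\mathbf y)_K\quad\forall\mathbf y\in RT_0(K),\qquad |K|\,\nabla_w\cdot\mathbf v|_K=(\mathbf v^\partial,\mathbf n)_{\partial K}.
$$

The lifting $\boldsymbol\Lambda_h\mathbf v$ is the Raviart–Thomas field with normal components $\mathbf v^\partial\cdot\mathbf n$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ inner product and norm, and $\bar q$ for the mean of $q$. Discrete functions are identified with their coefficient vectors. The following properties are known; see [14, Sections 2 and 4.1] and [17, Lemma 7]:

$$
\|\nabla_w\cdot\mathbf v\|\le\sqrt d\,\|\nabla_w\mathbf v\|\ \ (\mathbf v\in\mathbf V_h),\qquad(\nabla_w\cdot\mathbf v,1)=0\ \ (\mathbf v\in\mathbf V_h^0),\qquad
\sup_{0\ne\mathbf v\in\mathbf V_h^0}\frac{(q,\nabla_w\cdot\mathbf v)}{\|\nabla_w\mathbf v\|}\ge\beta\|q-\bar q\|\ \ (q\in W_h), \tag{2.1}
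$$

where $0<\beta<1$ does not depend on $h$. Moreover, $\mathbf v\mapsto\|\nabla_w\mathbf v\|$ is a norm on $\mathbf V_h^0$.

Let $\mathbf g_h$ be a facetwise constant approximation of $\mathbf g$, and put $\alpha_h=\int_{\partial\Omega}\mathbf g_h\cdot\mathbf n\,dS$. Choose $\rho>0$ and a unit vector $\mathbf w\in\mathbb R^N$ with $\gamma=N^{-1/2}\sum_iw_i\neq0$. The regularized scheme seeks $\mathbf u_h\in\mathbf V_h$ with boundary values $\mathbf g_h$, and $p_h\in W_h$, such that

$$
\begin{aligned}
\mu(\nabla_w\mathbf u_h,\nabla_w\mathbf v)-(p_h,\nabla_w\cdot\mathbf v)&=(\mathbf f,\boldsymbol\Lambda_h\mathbf v)&&\forall\mathbf v\in\mathbf V_h^0,\\
-\mu(\nabla_w\cdot\mathbf u_h,q)-\rho(\mathbf w^T\mathbf p_h)(\mathbf w^T\mathbf q)&=0&&\forall q\in W_h.
\end{aligned} \tag{2.2}
$$

After the boundary values are moved to the right-hand side, this reads

$$
\mathcal A\mathbf x=\mathbf b,\qquad
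\mathcal A=\begin{bmatrix}A&-(B^\circ)^T\\-B^\circ&-\rho\mathbf w\mathbf w^T\end{bmatrix},\qquad
\mathbf x=\begin{bmatrix}\mu\mathbf u_h\\ \mathbf p_h\end{bmatrix}. \tag{2.3}
$$

It is convenient to represent $\mathbf w$ by a density $\omega\in W_h$. Define

$$
\omega|_{K_i}=\frac{w_i}{\gamma\sqrt N\,|K_i|},\qquad\sigma=\gamma^2N\rho,\qquad\theta=\frac{\sigma}{1+\sigma\|\omega\|^2}.
$$

Then $(\omega,1)=1$, the regularization term in (2.2) is $-\sigma(\omega,p_h)(\omega,q)$, and

$$
|\Omega|^{-1/2}\le\|\omega\|\asymp|\gamma|^{-1},\qquad\theta\le\sigma,\qquad\sqrt\theta\,\|\omega\|\le1. \tag{2.4}
$$

Mean-zero enforcement corresponds to $\omega=1/|\Omega|$. Pinning corresponds to $\mathbf w=[1,0,\dots,0]^T$, for which $\|\omega\|=|K_1|^{-1/2}$ and $\theta=\rho|K_1|/(\rho+|K_1|)$.

The positive constants $C$ and $c$, and those implied by $\asymp$, depend only on $\Omega$, $\beta$, the quasi-uniformity of the mesh, and the spectral equivalence constants in Section 3. A constant $C_*$ may also depend on $\mu$, the data, and the constants in $\mathcal O(\cdot)$ assumptions. No constant depends on $h$, $\mathbf w$, $\rho$, or the iteration index.

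### 2.2 The exact solution

Let $(\mathbf u_h^*,p_h^*)$ be the *mean-zero solution*. It has boundary values $\mathbf g_h$ and satisfies the first equation of (2.2), together with $\nabla_w\cdot\mathbf u_h^*=\alpha_h/|\Omega|$ and $\bar p_h^*=0$. Define the *source flow* $(\boldsymbol\phi,\psi)\in\mathbf V_h^0\times W_h$ by

$$
(\nabla_w\boldsymbol\phi,\nabla_w\mathbf v)=(\psi,\nabla_w\cdot\mathbf v)\quad\forall\mathbf v\in\mathbf V_h^0,\qquad\nabla_w\cdot\boldsymbol\phi=\omega-\bar\omega,\qquad\bar\psi=0. \tag{2.5}
$$

Both pairs exist and are unique by (2.1). For $s\in\mathbb R$, let $\mathbf x(s)$ be the vector that represents $(\mathbf u_h^*+s\boldsymbol\phi,\ p_h^*+\mu s\psi)$ in the scaling of (2.3).

**Lemma 2.1.** *The source flow satisfies*

$$
(\omega,\psi)=\|\nabla_w\boldsymbol\phi\|^2,\qquad\|\nabla_w\boldsymbol\phi\|\asymp\|\psi\|\asymp\|\omega-\bar\omega\|. \tag{2.6}
$$

*For every $\mathbf z=(\mathbf v,q)\in\mathbf V_h^0\times W_h$,*

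$$
\mathbf z^T\big(\mathbf b-\mathcal A\mathbf x(s)\big)=\mu(\alpha_h-s)\bar q+\Big[\mu s\big(1+\sigma\|\nabla_w\boldsymbol\phi\|^2\big)+\sigma(\omega,p_h^*)\Big](\omega,q). \tag{2.7}
$$

*The matrix $\mathcal A$ is nonsingular, and $\mathbf x$ differs from $\mathbf x(\alpha_h)$ by a constant pressure.*

*Proof.* Taking $\mathbf v=\boldsymbol\phi$ in (2.5) gives the identity in (2.6). From (2.1) and (2.5),

$$
\beta\|\psi\|\le\|\nabla_w\boldsymbol\phi\|,\qquad\|\omega-\bar\omega\|\le\sqrt d\,\|\nabla_w\boldsymbol\phi\|,\qquad\|\nabla_w\boldsymbol\phi\|^2\le\|\psi\|\,\|\omega-\bar\omega\|,
$$

and the equivalences follow.

The vector $\mathbf x(s)$ satisfies the first block equation. Hence the left-hand side of (2.7) equals

$$
\mu\big(\nabla_w\cdot(\mathbf u_h^*+s\boldsymbol\phi),q\big)+\sigma(\omega,p_h^*+\mu s\psi)(\omega,q),
$$

which is the right-hand side. For $s=\alpha_h$ only the bracket remains, and adding a suitable constant to the pressure cancels it.

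Finally, suppose $\mathcal A\mathbf z=0$. Testing with $(\mathbf v,-q)$ gives $\mathbf v=0$ and $(\omega,q)=0$. By (2.1) the pressure $q$ is constant, so $q=0$. ∎

The exact solution thus contains a source of strength $\alpha_h$, whatever the value of $\rho$. For small $\gamma$, (2.6) shows that $\|\nabla_w(\mathbf u_h-\mathbf u_h^*)\|\asymp|\alpha_h|/|\gamma|$.

## 3 Block Schur complement preconditioning

We now specify the solvers and show that the preconditioned matrices have an approximate null vector that is the same on the left and on the right. The preconditioners are

$$
\mathcal P_d=\begin{bmatrix}\hat A&0\\0&\hat S\end{bmatrix},\qquad\mathcal P_t=\begin{bmatrix}\hat A&0\\-B^\circ&-\hat S\end{bmatrix},
$$

where $\hat A$ is symmetric and spectrally equivalent to $A$. With $M_p^\circ=\operatorname{diag}(|K_i|)$, we allow two choices of $\hat S$:

- (a) $\hat S=M_p^\circ+\rho\mathbf w\mathbf w^T$, with any $\rho>0$;
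- (b) $\hat S=M_p^\circ$, with $\rho\le\min_i|K_i|$.

For $\hat A=A$ these cover the preconditioners and parameter ranges of [14, Sections 4 and 5].

Set $\langle\mathbf z,\mathbf z'\rangle=\mathbf z^T\mathcal P_d\mathbf z'$. We denote the associated norm by $\|\cdot\|_{\mathcal P}$ and adjoints by a star. Since $\sigma\|\omega\|^2\le1$ in case (b), in both cases

$$
\|(\mathbf v,q)\|_{\mathcal P}^2\asymp\|\nabla_w\mathbf v\|^2+\|q\|^2+\sigma(\omega,q)^2. \tag{3.1}
$$

Errors are measured in the seminorm

$$
|(\mathbf v,q)|_h=\|\nabla_w\mathbf v\|+\|q-\bar q\|\le C\|(\mathbf v,q)\|_{\mathcal P}.
$$

Let $T$ be either $T_d=\mathcal P_d^{-1}\mathcal A$ or $T_t=\mathcal P_t^{-1}\mathcal A$, and let the initial guess $\mathbf x_0$ have mean-zero pressure. The iterate $\mathbf x_k=(\mu\mathbf u_k,\mathbf p_k)$ minimizes the norm $\|\mathbf r_k\|_{\mathcal P}$ of the preconditioned residual $\mathbf r_k=T(\mathbf x-\mathbf x_k)$ over

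$$
\mathbf x_0+\mathcal K_k,\qquad\mathcal K_k=\operatorname{span}\{\mathbf r_0,T\mathbf r_0,\dots,T^{k-1}\mathbf r_0\}.
$$

For $T_d$ this is the usual preconditioned MINRES. For $T_t$ it is GMRES in the inner product $\langle\cdot,\cdot\rangle$. The function $\mathbf u_k$ is understood to carry the boundary values $\mathbf g_h$.

Put $\mathbf e_0=(0,q_0)$, where $q_0=1-\theta\omega$ in case (a) and $q_0=1$ in case (b). Using $\sigma(1-\theta\|\omega\|^2)=\theta$, we find

$$
\langle(\mathbf v,q),\mathbf e_0\rangle=(q,1),\qquad\|\mathbf e_0\|_{\mathcal P}^2=\begin{cases}|\Omega|-\theta&\text{in case (a)},\\|\Omega|&\text{in case (b)}.\end{cases} \tag{3.2}
$$

Let $\mathbf e=\mathbf e_0/\|\mathbf e_0\|_{\mathcal P}$, and let $\Pi$ be the orthogonal projection onto $\mathbf e^\perp$. By (3.2), this subspace consists of the vectors with mean-zero pressure.

The two matrices are related by

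$$
T_t=LT_d,\qquad L=L^{-1}=\begin{bmatrix}I&0\\-\hat S^{-1}B^\circ&-I\end{bmatrix},\qquad L\mathbf e=-\mathbf e. \tag{3.3}
$$

By (2.1) and (3.1), the operator norms of $L$ and $T_d$ are at most $C$.

**Lemma 3.1.** *For $T=T_d$ and $T=T_t$,*

$$
\|\mathbf z\|_{\mathcal P}\le C\|\Pi T\mathbf z\|_{\mathcal P}\qquad\text{for all }\mathbf z\perp\mathbf e, \tag{3.4}
$$

$$
|\mathbf z|_h\le C\|\omega\|\,\|T\mathbf z\|_{\mathcal P}\qquad\text{for all }\mathbf z. \tag{3.5}
$$

*Proof.* From (3.3) we have $T_d=LT_t$ and $\Pi T_d=\Pi L\Pi T_t$, so it suffices to treat $T_d$. Write $\mathbf z=(\mathbf v,q)$. Let $G=\|\Pi T_d\mathbf z\|_{\mathcal P}$ in the proof of (3.4), and $G=\|T_d\mathbf z\|_{\mathcal P}$ in that of (3.5). In both cases, testing $\mathcal A\mathbf z$ with vectors $(\mathbf v',0)$ gives

$$
\beta\|q-\bar q\|\le\|\nabla_w\mathbf v\|+CG. \tag{3.6}
$$

If $\bar q=0$, testing with $(\mathbf v,-q)\in\mathbf e^\perp$ gives

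$$
\|\nabla_w\mathbf v\|^2+\sigma(\omega,q)^2\le G\|\mathbf z\|_{\mathcal P}.
$$

With (3.1) and (3.6), this yields $\|\mathbf z\|_{\mathcal P}^2\le C(G\|\mathbf z\|_{\mathcal P}+G^2)$ and hence (3.4).

For general $q$, put $\tilde q=q-(\omega,q)$. Then $(\omega,\tilde q)=0$ and $\|\tilde q\|\le C\|\omega\|\,\|q-\bar q\|$. Testing with $(\mathbf v,-\tilde q)$ gives

$$
\|\nabla_w\mathbf v\|^2\le CG\|\omega\|\,|\mathbf z|_h.
$$

Together with (3.6) and (2.4), this proves (3.5). ∎

**Lemma 3.2.** *If $\theta\le|\Omega|/2$, then for $T=T_d$ and $T=T_t$,*

$$
\|T\mathbf e\|_{\mathcal P}+\|T^*\mathbf e\|_{\mathcal P}\le C\sqrt\theta,\qquad|\langle T\mathbf e,\mathbf e\rangle|\le C\theta.
$$

*Proof.* By (3.2) we may replace $\mathbf e$ with $\mathbf e_0$. For $\mathbf z=(\mathbf v,q)$,

$$
\langle T_d\mathbf e_0,\mathbf z\rangle=\begin{cases}\theta(\omega,\nabla_w\cdot\mathbf v)-\theta(\omega,q)&\text{in case (a)},\\-\sigma(\omega,q)&\text{in case (b)}.\end{cases}
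$$

In case (b) we have $\sigma\le2\theta$. In both cases $\theta\|\omega\|\le\sqrt\theta$ and $0<(\omega,q_0)\le1$. This proves the claim for the self-adjoint matrix $T_d$.

Next,

$$
\langle\mathbf z,L^*\mathbf e_0+\mathbf e_0\rangle=-(q_0,\nabla_w\cdot\mathbf v),
$$

which equals $\theta(\omega,\nabla_w\cdot\mathbf v)$ in case (a) and zero in case (b). Hence $L^*\mathbf e_0=-\mathbf e_0+\mathbf y$ with $\|\mathbf y\|_{\mathcal P}\le C\sqrt\theta$. The claim for $T_t$ now follows from

$$
T_t\mathbf e_0=LT_d\mathbf e_0,\qquad T_t^*\mathbf e_0=T_d(\mathbf y-\mathbf e_0),\qquad\langle T_t\mathbf e_0,\mathbf e_0\rangle=\langle T_d\mathbf e_0,\mathbf y-\mathbf e_0\rangle.\qquad∎
$$

## 4 A formula for the iterates of MINRES and GMRES

In this section we determine the iterates when $\theta$ is small. By (2.4), this is the case whenever $|\gamma|$ or $\gamma^2N\rho$ is small.

### 4.1 Minimal residual iterations for a nearly singular matrix

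In this subsection $T$ is any invertible operator on a finite-dimensional real inner product space with norm $\|\cdot\|$. Let $\mathbf e$ be a unit vector and $\Pi$ the orthogonal projection onto $\mathbf e^\perp$. Assume that, for some $\kappa\ge1$ and $\delta>0$,

$$
\|T\mathbf e\|\le\delta,\quad\|T^*\mathbf e\|\le\delta,\quad|\langle T\mathbf e,\mathbf e\rangle|\le\delta^2,\quad\|\mathbf z\|\le\kappa\|\Pi T\mathbf z\|\ \ \forall\mathbf z\perp\mathbf e. \tag{4.1}
$$

Since $\Pi T$ is a bijection of $\mathbf e^\perp$, every vector $\mathbf r$ has a unique decomposition

$$
\mathbf r=\ell(\mathbf r)\mathbf e+T\mathbf z,\qquad\mathbf z\perp\mathbf e, \tag{4.2}
$$

where $\ell$ is a linear functional. Applying $\Pi$ to (4.2), and taking its inner product with $\mathbf e$, we obtain

$$
\|\mathbf z\|\le\kappa\|\mathbf r\|,\qquad|\ell(\mathbf r)-\langle\mathbf r,\mathbf e\rangle|\le\kappa\delta\|\mathbf r\|. \tag{4.3}
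$$

Thus $\ell(\mathbf r)\mathbf e$ is the only part of a residual that $T^{-1}$ can amplify strongly. The next lemma recovers this part from the norm of the residual.

**Lemma 4.1.** *Assume (4.1) with $\delta\le1/(64\kappa^3)$. Let $\mathbf r_k$ be the vector of least norm in $\mathbf r_0+T\mathcal K_k$, and set*

$$
\tau=|\ell(\mathbf r_0)|,\qquad\eta_0=84\kappa^3\delta\big(\tau+\delta^2\|\mathbf r_0\|\big),\qquad\chi_k=\min\{1,\|\mathbf r_k\|^2/\tau^2\},
$$

*with $\chi_k=1$ if $\tau=0$. Then there is an index $j$ such that*

$$
\|\mathbf r_j-\ell(\mathbf r_0)\mathbf e\|\le\eta_0,\qquad|\ell(\mathbf r_k)-\ell(\mathbf r_0)|\le\eta_0\quad\text{for all }k\le j. \tag{4.4}
$$

*Moreover, for every $k$,*

$$
|\ell(\mathbf r_k)-\chi_k\ell(\mathbf r_0)|\le8\eta_0\sqrt{\chi_k}. \tag{4.5}
$$

*Proof.* See Appendix A. ∎

The lemma assumes neither normality nor any rate of convergence.

### 4.2 Application to the regularized Stokes system

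Define

$$
s_\rho=-\frac{\sigma\,(\omega,p_h^*)}{\mu\big(1+\sigma\|\nabla_w\boldsymbol\phi\|^2\big)},\qquad\tau=\frac{\|\mathbf e_0\|_{\mathcal P}}{|\Omega|}\,\mu\,|\alpha_h-s_\rho|. \tag{4.6}
$$

Let $\chi_k$ and $s_k$ be as in (1.2), again with $\chi_k=1$ if $\tau=0$. Since

$$
1+\sigma\|\omega-\bar\omega\|^2=(1+\sigma\|\omega\|^2)(1-\theta/|\Omega|),
$$

it follows from (2.6) that

$$
\mu|s_\rho|\asymp\theta\,|(\omega,p_h^*)|\qquad\text{if }\theta\le|\Omega|/2. \tag{4.7}
$$

**Proposition 4.1.** *There are positive constants $C_1$ and $\theta_0\le|\Omega|/2$, with $C_1\sqrt{\theta_0}\le1/2$, such that the following statements hold for the iterations of Section 3 whenever $\theta\le\theta_0$. Put $\eta=C_1\sqrt\theta\,(\tau+\theta\|\mathbf r_0\|_{\mathcal P})$.*

*(i) For every $k$,*

$$
|\mathbf x_k-\mathbf x(s_k)|_h\le C\Big(\|\mathbf r_k\|_{\mathcal P}+\|\omega\|\theta^{3/2}\|\mathbf r_0\|_{\mathcal P}\sqrt{\chi_k}\Big). \tag{4.8}
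$$

*(ii) If $\tau>0$, then $|\bar p_k-(1-\chi_k)\bar p_h|\le8(\eta/\tau)|\bar p_h|$ for every $k$.*

*(iii) If $\varepsilon\ge\tau+\eta$ and $k$ is the first index with $\|\mathbf r_k\|_{\mathcal P}\le\varepsilon$, then*

$$
|\mathbf x_k-\mathbf x(s_\rho)|_h\le C\Big(\varepsilon+\|\omega\|\theta^{3/2}\|\mathbf r_0\|_{\mathcal P}\Big). \tag{4.9}
$$

*Proof.* By Lemmas 3.1 and 3.2, the hypothesis (4.1) holds with $\kappa=C$ and $\delta=C\sqrt\theta$. Lemma 4.1 therefore applies if $\theta_0$ is small enough.

For $s=s_\rho$ the bracket in (2.7) vanishes. From (3.2) and (3.3) we then get

$$
T\big(\mathbf x-\mathbf x(s_\rho)\big)=t_0\mathbf e,\qquad|t_0|=\tau, \tag{4.10}
$$

with $\tau$ given by (4.6). Hence $\mathbf r_0=t_0\mathbf e+T(\mathbf x(s_\rho)-\mathbf x_0)$. Both $\mathbf x(s_\rho)$ and $\mathbf x_0$ have mean-zero pressure, so $\ell(\mathbf r_0)=t_0$ and the two definitions of $\tau$ agree. We fix $C_1$ so that $\eta_0\le\eta$, and decrease $\theta_0$ if necessary.

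Put $t_k=\ell(\mathbf r_k)$. By (4.2) and (4.3),

$$
\mathbf x-\mathbf x_k=t_kT^{-1}\mathbf e+\mathbf z_k,\qquad\mathbf z_k\perp\mathbf e,\qquad\|\mathbf z_k\|_{\mathcal P}\le C\|\mathbf r_k\|_{\mathcal P}. \tag{4.11}
$$

Combining this with (4.10), we have for any real $\chi$

$$
\chi\,\mathbf x(s_\rho)+(1-\chi)\mathbf x-\mathbf x_k=(t_k-\chi t_0)T^{-1}\mathbf e+\mathbf z_k.
$$

The map $s\mapsto\mathbf x(s)$ is affine. Moreover, $|\mathbf x-\mathbf x(\alpha_h)|_h=0$ by Lemma 2.1, and $|T^{-1}\mathbf e|_h\le C\|\omega\|$ by (3.5). Therefore

$$
\big|\mathbf x_k-\mathbf x\big(\chi s_\rho+(1-\chi)\alpha_h\big)\big|_h\le C\|\omega\|\,|t_k-\chi t_0|+C\|\mathbf r_k\|_{\mathcal P}. \tag{4.12}
$$

From (2.4) we also have

$$
\|\omega\|\eta\le C_1\big(\tau+\|\omega\|\theta^{3/2}\|\mathbf r_0\|_{\mathcal P}\big). \tag{4.13}
$$

For (i), take $\chi=\chi_k$ in (4.12), and use (4.5), (4.13), and $\tau\sqrt{\chi_k}\le\|\mathbf r_k\|_{\mathcal P}$.

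For (ii), take the inner product of $\mathbf e_0$ with (4.11) and with $\mathbf x-\mathbf x(s_\rho)=t_0T^{-1}\mathbf e$. This gives $\bar p_h-\bar p_k=(t_k/t_0)\bar p_h$, and (4.5) completes the argument.

For (iii), the index $j$ in (4.4) satisfies $\|\mathbf r_j\|_{\mathcal P}\le\tau+\eta\le\varepsilon$. Hence $k\le j$ and $|t_k-t_0|\le\eta$. Now take $\chi=1$ in (4.12) and use (4.13). ∎

Suppose that $\tau>0$ and $\theta\|\mathbf r_0\|_{\mathcal P}\le C\tau$, as in both examples of Section 6. Then (4.8) simplifies to

$$
\mu\|\nabla_w(\mathbf u_k-\mathbf u_h^*-s_k\boldsymbol\phi)\|+\|p_k-\bar p_k-p_h^*-\mu s_k\psi\|\le C\|\mathbf r_k\|_{\mathcal P}. \tag{4.14}
$$

Once the explicit source term is subtracted, the residual controls the error as it would for a well-conditioned system.

In the same situation $\eta/\tau\le C\sqrt\theta$. Part (ii) then shows that the pressure mean is at most $C\sqrt\theta\,|\bar p_h|$ as long as $\|\mathbf r_k\|_{\mathcal P}\ge\tau$. Up to this error, the solver does not begin to move the pressure to the level prescribed by $\mathbf w$ until its residual falls below $\tau$.

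## 5 Accuracy at termination

We now estimate the *returned iterate*, that is, the first $\mathbf x_k$ with $\|\mathbf r_k\|_{\mathcal P}\le\varepsilon$ for a given tolerance $\varepsilon>0$. No smallness of $\theta$ is assumed in this section.

**Proposition 5.1.** *Consider the iterations of Section 3, with any unit vector $\mathbf w$ having $\gamma\ne0$. Put $R=|(\omega,p_h^*)|+\sqrt\theta\,\|\mathbf r_0\|_{\mathcal P}$. If*

$$
\varepsilon\ge2\mu|\alpha_h|\,|\Omega|^{-1/2}, \tag{5.1}
$$

*then the distance from the returned iterate to the mean-zero solution satisfies*

$$
|\mathbf x_k-\mathbf x(0)|_h\le C\big(\varepsilon+\|\omega\|\min\{\varepsilon,\theta R\}\big)\le C\big(\varepsilon+\sqrt{\varepsilon R}\big). \tag{5.2}
$$

*Proof.* By (3.5), Lemma 2.1, and (5.1), we always have

$$
|\mathbf x_k-\mathbf x(0)|_h\le C\|\omega\|(\varepsilon+\mu|\alpha_h|)\le C\|\omega\|\varepsilon.
$$

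This proves the first inequality when $\theta>\theta_0$, because then $\|\omega\|\le\theta_0^{-1/2}$. It also proves it when $\theta R\ge c\varepsilon$, for any fixed $c>0$.

Now assume $\theta\le\theta_0$ and $\theta R<c\varepsilon$. From (4.6), (4.7), and (5.1),

$$
\tau\le\tfrac12\varepsilon+C\theta R,\qquad\eta\le\tfrac12\tau+C_1\theta R.
$$

Thus $\tau+\eta\le\frac34\varepsilon+C\theta R\le\varepsilon$ if $c$ is small enough, and (4.9) gives

$$
|\mathbf x_k-\mathbf x(s_\rho)|_h\le C(\varepsilon+\|\omega\|\theta R).
$$

By (2.6) and (4.7), we also have $|\mathbf x(s_\rho)-\mathbf x(0)|_h\le C\|\omega\|\theta R$. This proves the first inequality in the remaining case.

The second inequality follows from $\min\{\varepsilon,\theta R\}\le\sqrt{\varepsilon\theta R}$ and (2.4). ∎

The parameter $\rho$ has no effect on the exact velocity, but it does affect the returned one. Since $\theta\le\gamma^2N\rho$, a sufficiently small $\rho$ gives $\|\omega\|\theta R\le\varepsilon$. Under (5.1), the returned iterate is then within $C\varepsilon$ of the mean-zero solution.

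To compare with the continuous solution, assume that

$$
\mathbf u\in H^2(\Omega)^d,\qquad p\in H^1(\Omega)\cap L^\infty(\Omega),\qquad\bar p=0,\qquad\max_F\big|\mathbf g_h|_F-\langle\mathbf g\rangle_F\big|=\mathcal O(h^2), \tag{5.3}
$$

where $\langle\mathbf g\rangle_F$ is the average over the boundary facet $F$. Then $|\alpha_h|\le C_*h^2$. The known error estimate for mean-zero enforcement ([14, Proposition 3.1]; see also [13, 17]) states that

$$
\|\nabla\mathbf u-\nabla_w\mathbf u_h^*\|+\|p-p_h^*\|\le C_*h. \tag{5.4}
$$

**Proposition 5.2.** *Assume (5.3), $\mathbf x_0=0$, and $w_i\ge0$ for all $i$. If the tolerance satisfies (5.1) and $\varepsilon=\mathcal O(h^2)$, then the returned iterate satisfies*

$$
E_k:=\|\nabla\mathbf u-\nabla_w\mathbf u_k\|+\|p-(p_k-\bar p_k)\|\le C_*h,
$$

*uniformly in $\mathbf w$ and in the values of $\rho$ allowed in Section 3. If $\gamma=\mathcal O(h)$, as for pinning, the upper restriction on the tolerance can be relaxed to $\varepsilon=\mathcal O(h)$.*

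*Proof.* By (5.2) and (5.4), it suffices to show that $\|\omega\|\min\{\varepsilon,\theta R\}\le C_*h$. This is immediate if $\|\omega\|\le1/h$ and $\varepsilon=\mathcal O(h^2)$. In all remaining cases, $\sqrt\theta\le\|\omega\|^{-1}\le C_*h$.

Let $\mathbf G_h\in\mathbf V_h$ be the extension of $\mathbf g_h$ by zero. Since $\mathbf g_h$ is bounded, scaling on the $\mathcal O(h^{1-d})$ boundary elements gives $\|\nabla_w\mathbf G_h\|\le C_*h^{-1/2}$. For $\mathbf z=(\mathbf v,q)$, the momentum equation for the mean-zero solution gives

$$
\mathbf z^T\mathbf b=\mu\big(\nabla_w(\mathbf u_h^*-\mathbf G_h),\nabla_w\mathbf v\big)-(p_h^*,\nabla_w\cdot\mathbf v)+\mu(\nabla_w\cdot\mathbf G_h,q).
$$

Hence

$$
\|\mathbf r_0\|_{\mathcal P}\le C_*h^{-1/2}. \tag{5.5}
$$

Because $\omega\ge0$ and $(\omega,1)=1$, estimate (5.4) yields $|(\omega,p_h^*)|\le\|p\|_{L^\infty}+C_*h\|\omega\|$. Thus $R\le C_*(1+h\|\omega\|)$, and

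$$
\|\omega\|\theta R\le R/\|\omega\|\le C_*h.\qquad∎
$$

## 6 Examples

The two examples below are evaluated analytically. They show that the square root in (5.2) and a lower restriction on the tolerance such as (5.1) are both needed. In both we take $\mathbf x_0=0$ and $h$ sufficiently small. We use pinning with $\hat S=M_p^\circ$ and $\rho=0.1\min_i|K_i|$, the parameters chosen in [14]. Then $\theta\asymp h^d$ and $\|\omega\|\asymp h^{-d/2}$.

### 6.1 A two-dimensional example

Consider a fluid at rest in $\Omega=(0,1)^2$, with

$$
\mathbf u=0,\qquad p=y-\tfrac12,\qquad\mathbf f=\nabla p,\qquad\mathbf g_h=0.
$$

Let the pinned element $K_1$ touch the side $y=0$.

For $\mathbf v\in\mathbf V_h^0$ we have $(\mathbf f,\boldsymbol\Lambda_h\mathbf v)=-(p,\nabla_w\cdot\mathbf v)$. Hence $\mathbf u_h^*=0$, and $p_h^*$ is the elementwise average of $p$. Since $\alpha_h=0$, the exact velocity $\mathbf u_h$ also vanishes.

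Here $(\omega,p_h^*)=-\frac12+\mathcal O(h)$ and $\|\mathbf r_0\|_{\mathcal P}\le C$. It follows that $\mu s_\rho\asymp\tau\asymp h^2$ and $\eta\le Ch\tau$. For $\varepsilon\ge2\tau$, estimate (4.9) gives

$$
\mu\|\nabla_w(\mathbf u_k-s_\rho\boldsymbol\phi)\|\le C\varepsilon.
$$

In particular, $\mu|\nabla_w\cdot(\mathbf u_k-s_\rho\boldsymbol\phi)|\le C\varepsilon/h$ on $K_1$. Moreover, $\|\nabla_w\boldsymbol\phi\|\asymp h^{-1}$ and $\nabla_w\cdot\boldsymbol\phi|_{K_1}\asymp h^{-2}$. For every tolerance with $2\tau\le\varepsilon\le ch$, the returned iterate therefore satisfies

$$
\|\nabla_w\mathbf u_k\|\asymp\frac h\mu,\qquad\nabla_w\cdot\mathbf u_k|_{K_1}\asymp\frac1\mu.
$$

An error of size $h/\mu$ is typical of a first-order scheme that is not pressure robust. For $\varepsilon=2\tau$ it is of size $\sqrt\varepsilon/\mu$, and $R\asymp1$, so the square root in (5.2) is attained. With mean-zero enforcement, (3.5) gives instead $\|\nabla_w\mathbf u_k\|\le C\varepsilon/\mu$. The effect occurs with $\alpha_h=0$, so correcting the boundary flux does not remove it.

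### 6.2 A three-dimensional example

Take $\Omega=(0,1)^3$, $\mu=1$, and

$$
\mathbf u=\big(xy^2,\,-y^3/3,\,0\big)^T,\qquad p=0,\qquad\mathbf f=-\Delta\mathbf u.
$$

On each boundary facet $F$, let $\mathbf g_h$ be the value of $\mathbf u$ at the barycenter $(x_F,y_F,z_F)$. Then (5.3) holds. The normal component of $\mathbf u$ is constant on every face of the cube except $x=1$, where it equals $y^2$. By quasi-uniformity,

$$
-\alpha_h=\sum_{F\subset\{x=1\}}\int_F(y-y_F)^2\,dS\asymp h^2.
$$

From (5.4) we have $|(\omega,p_h^*)|\le Ch^{-1/2}$. Hence $|s_\rho|\le Ch^{5/2}$ and $\tau=|\alpha_h|(1+\mathcal O(h^{1/2}))$. By (5.5), $\theta\|\mathbf r_0\|_{\mathcal P}\le C\tau$, so (4.14) applies. Combining it with (2.6) and (5.4), we obtain

$$
E_k+h\asymp h+(1-\chi_k)h^{1/2}\qquad\text{for every }k\text{ with }\|\mathbf r_k\|_{\mathcal P}\le h.
$$

By Proposition 5.2, any tolerance with $2|\alpha_h|\le\varepsilon\le h$ returns an iterate with error $\mathcal O(h)$. In contrast, every iterate with $\|\mathbf r_k\|_{\mathcal P}\le|\alpha_h|/2$, including the exact solution, has an error of exact order $h^{1/2}$. Tightening the tolerance by a factor of four, from $2|\alpha_h|$ to $|\alpha_h|/2$, loses half an order of convergence.

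## 7 Conclusions

We have described the iterates of MINRES and GMRES for the rank-one regularized WG Stokes system in the nearly singular regime. Up to a pressure constant and the remainder in Proposition 4.1, each iterate is the mean-zero solution plus a source flow whose strength is determined by the residual norm. Above the level $\tau$ the strength is $s_\rho$, which depends on the pressure and on $\rho$. Below that level it approaches the boundary flux $\alpha_h$ quadratically in the residual norm.

Stopping above $\tau$ therefore exchanges one error for another. Under the assumptions of Proposition 5.2, the returned iterate is first-order accurate even when the exact solution of (2.3) is not. Section 6.1 shows that the same exchange can destroy pressure robustness, and Proposition 5.1 shows that a sufficiently small $\rho$ reduces this pressure-induced error to the level of the tolerance.

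Propositions 4.1 and 5.1 use the discretization only through the properties listed in Section 2.1. Restarted GMRES, GMRES in the Euclidean inner product, and rounding errors are not covered.

## Appendix A: Proof of Lemma 4.1

We may assume $\mathbf r_0\ne0$. Write

$$
m_k=\|\mathbf r_k\|,\qquad t_k=\ell(\mathbf r_k),\qquad\nu=\tau+\delta^2m_0,
$$

and let $n$ be the first index with $\mathbf r_n=0$. The vector $\mathbf r_k$ is orthogonal to $T\mathcal K_k$. For $i\le k$, the difference $\mathbf r_i-\mathbf r_k$ lies in $T\mathcal K_k$. This gives the standard relations

$$
\|\mathbf r_i-\mathbf r_k\|\le m_i,\qquad\langle\mathbf r_k,\mathbf r_i\rangle=m_k^2\qquad(i\le k). \tag{A.1}
$$

Let $\pi_k$ be the norm of the orthogonal projection of $\mathbf e$ onto $\mathcal K_k$, where $\mathcal K_0=\{0\}$. Put $\zeta_k=(1-\pi_k^2)^{1/2}$. The sequence $\zeta_k$ is nonincreasing, and $\zeta_0=1$. We define $j$ as the largest index in $\{0,\dots,n\}$ with $\zeta_j\ge2\kappa\delta$.

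*Step 1: estimates for $k\le j$.* For $\mathbf z\in\mathcal K_k$ we have $|\langle\mathbf z,\mathbf e\rangle|\le\pi_k\|\mathbf z\|$ and $\|\Pi\mathbf z\|\ge\zeta_k\|\mathbf z\|$. By (4.1),

$$
\|T\mathbf z\|\ge\kappa^{-1}\|\Pi\mathbf z\|-\delta\|\mathbf z\|\ge\frac{\zeta_k}{2\kappa}\|\mathbf z\|.
$$

The functional $\ell$ vanishes on $T(\mathbf e^\perp)$, so $\ell(T\mathbf z)=\ell(T\mathbf e)\langle\mathbf z,\mathbf e\rangle$. Also $|\ell(T\mathbf e)|\le2\kappa\delta^2$ by (4.1) and (4.3). Consequently,

$$
|\ell(T\mathbf z)|\le\xi_k\|T\mathbf z\|\quad\forall\mathbf z\in\mathcal K_k,\qquad\xi_k:=4\kappa^2\delta^2\frac{\pi_k}{\zeta_k}\le2\kappa\delta. \tag{A.2}
$$

With (A.1), this gives

$$
|t_k-t_i|\le\xi_km_i\qquad(i\le k\le j). \tag{A.3}
$$

By (A.2) and (4.3), the projection of $\mathbf e$ onto $T\mathcal K_k$ has norm at most $3\kappa\delta$. For $k<n$, the space $\mathcal K_{k+1}$ is the orthogonal sum of $\operatorname{span}\{\mathbf r_k\}$ and $T\mathcal K_k$. Hence, for $k\le j$ with $k<n$,

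$$
\pi_{k+1}^2\le\frac{\langle\mathbf r_k,\mathbf e\rangle^2}{m_k^2}+9\kappa^2\delta^2,\qquad\pi_{k+1}\le\frac{|t_k|}{m_k}+4\kappa\delta. \tag{A.4}
$$

*Step 2: $t_k$ is nearly constant for $k\le j$.* We prove by induction that

$$
|t_k-t_0|\le64\kappa^3\delta\nu\le\nu\qquad(k\le j). \tag{A.5}
$$

This is trivial for $k=0$. Suppose it holds for all indices below $k$, so that $|t_i|\le2\nu$ for $i<k$.

Let $k_1$ be the smaller of $k$ and the first index $i$ with $m_i\le\nu/\delta$. Let $k_2$ be the smaller of $k$ and the first index $i$ with $m_i\le4\nu$. Then $0\le k_1\le k_2\le k$. We apply (A.3) to the three resulting ranges.

- If $k_1>0$, then $m_{k_1-1}>\nu/\delta$, and (A.4) gives $\pi_{k_1}\le6\kappa\delta$. Thus $\zeta_{k_1}\ge\frac12$ and $\xi_{k_1}\le48\kappa^3\delta^3$. Since $m_0\le\nu/\delta^2$, we get $|t_{k_1}-t_0|\le48\kappa^3\delta\nu$.

- If $k_2>k_1$, then $m_{k_1}\le\nu/\delta$ and $m_{k_2-1}>4\nu$. Now (A.4) gives $\pi_{k_2}\le\frac12+4\kappa\delta\le\frac34$. Thus $\zeta_{k_2}\ge\frac12$ and $\xi_{k_2}\le8\kappa^2\delta^2$, so $|t_{k_2}-t_{k_1}|\le8\kappa^2\delta\nu$.

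- If $k>k_2$, then $m_{k_2}\le4\nu$. Since $\xi_k\le2\kappa\delta$, we get $|t_k-t_{k_2}|\le8\kappa\delta\nu$.

Adding the three bounds proves (A.5).

*Step 3: the residual at step $j$.* If $j=n$, then $\mathbf r_j=0$ and $t_j=0$, so (4.4) follows from (A.5).

If $j<n$, then $\zeta_{j+1}<2\kappa\delta$, and (A.4) yields

$$
\frac{\|\Pi\mathbf r_j\|^2}{m_j^2}=1-\frac{\langle\mathbf r_j,\mathbf e\rangle^2}{m_j^2}\le\zeta_{j+1}^2+9\kappa^2\delta^2\le13\kappa^2\delta^2.
$$

With (4.3), this gives $\|\mathbf r_j-t_j\mathbf e\|\le5\kappa\delta m_j\le m_j/2$. Therefore $m_j\le2|t_j|\le4\nu$, and

$$
\|\mathbf r_j-t_0\mathbf e\|\le20\kappa\delta\nu+64\kappa^3\delta\nu\le\eta_0.
$$

This proves (4.4). In particular, $|m_j-\tau|\le\eta_0$.

*Step 4: proof of (4.5).* For $k\ge j$, insert (4.4) into the identity $m_k^2=\langle\mathbf r_k,\mathbf r_j\rangle$ and use (4.3). We obtain

$$
|m_k^2-t_0t_k|\le(\eta_0+\kappa\delta\tau)m_k\le2\eta_0m_k. \tag{A.6}
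$$

First suppose $\tau>2\eta_0$.

- If $k\le j$, then $m_k\ge\tau-\eta_0$. Hence $\sqrt{\chi_k}\ge\frac12$ and $(1-\chi_k)\tau\le2\eta_0$. By (4.4), $|t_k-\chi_kt_0|\le3\eta_0\le6\eta_0\sqrt{\chi_k}$.

- If $k>j$ and $m_k\le\tau$, dividing (A.6) by $\tau$ gives $|t_k-\chi_kt_0|\le2\eta_0\sqrt{\chi_k}$.

- If $k>j$ and $m_k>\tau$, then $\chi_k=1$ and $m_k\le\tau+\eta_0\le\frac32\tau$. By (A.6), $|t_k-t_0|\le(2\eta_0m_k+m_k^2-\tau^2)/\tau\le6\eta_0$.

Now suppose $\tau\le2\eta_0$. By (4.3) we have $|t_k|\le2m_k$.

- If $m_k<\tau$, then $|t_k-\chi_kt_0|\le3m_k=3\tau\sqrt{\chi_k}\le6\eta_0\sqrt{\chi_k}$.

- If $m_k\ge\tau$, then $\chi_k=1$. For $k\le j$ the claim follows from (4.4). For $k>j$ we have $|t_k-t_0|\le2m_j+\tau\le8\eta_0$.

Thus (4.5) holds in every case. ∎
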